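\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={150mm,240mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}

\title{Deblurring in Quasi-Linear Time:\\ Smoothly Varying Gaussian Blurs and the Order of the Wavelet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deblurring with an $\ell^1$ penalty or a positivity constraint is usually done by proximal methods, whose guarantees require about $\eta^{-1/2}$ iterations for a precision $\eta$. We show that an image of $N$ pixels, degraded by a Gaussian blur with an analytic (or Gevrey) covariance field, can be restored in $N\operatorname{polylog}(N/\eta)$ real operations. This holds for all blur widths above one pixel, all data and all nonnegative convex penalties that vanish at zero and are separable in the pixel basis. For axis-aligned Gaussians, it also holds in Daubechies bases with about $\log^3(N/\eta)$ vanishing moments. Both statements come from a theorem on slowly varying product-convolution operators with log-Lipschitz transfer functions. In contrast, with any fixed Daubechies basis, weighted $\ell^1$ Gaussian deconvolution in three dimensions is as hard as sparse linear feasibility with about $N^{2/3}$ constraints. In that dimension the order of the wavelet must therefore grow with the precision, unless sparse linear programs can be solved in subquadratic time.
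\end{abstract}

\section{Introduction}

A stationary blur with a Tikhonov penalty is inverted by a few fast Fourier transforms, however ill-conditioned it is. This property is lost as soon as the blur varies in space or the penalty is not quadratic. The objective of this paper is to recover it, up to logarithmic factors, for a class of severely ill-conditioned blurs, and to identify obstructions outside this class.

\paragraph{The deblurring problem}
Let $\Omega=(\Z/n\Z)^d$ with $d\ge2$, $n=2^J$ and $N=n^d$. A product-convolution operator of order $m$ has the form
\begin{equation}\label{eq:pc}
Hf=\sum_{k=1}^m u_k\star(v_k\odot f),
\end{equation}
with real filters $u_k$ and real multipliers $v_k$. Given data $f_0$ and an orthonormal basis $\Psi$, we wish to minimize
\begin{equation}\label{eq:E}
E(z)=\tfrac12\|H\Psi z-f_0\|^2+\varphi(z),\qquad \varphi(z)=\sum_\lambda\varphi_\lambda(z[\lambda]).
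\end{equation}
Each $\varphi_\lambda:\R\to[0,\infty]$ is convex and lower semicontinuous, with $\varphi_\lambda(0)=0$. This covers weighted $\ell^1$ wavelet deblurring, sparse spike deconvolution on a grid, and nonnegative least squares. For $0<\eta\le1/2$, we call $\hat z$ an \emph{$\eta$-solution} if
\[
E(\hat z)\le E(z)+\eta\left(\|z\|^2+\|f_0\|^2\right)\quad\text{for all }z\in\R^N .
\]
Throughout the paper, $L=\log(N/\eta)$.

\paragraph{Existing algorithms}
When $\|H\|=O(1)$, FISTA \cite{BT} finds an $\eta$-solution in $O(\eta^{-1/2})$ iterations. Escande and Weiss made these iterations much cheaper by compressing $\Psi^*H\Psi$ in a wavelet basis \cite{EW15}, and then showed how to obtain the compressed matrix from \eqref{eq:pc} in quasi-linear time \cite{EW20}. The remaining question is the number of iterations.

Sub-band, diagonal and multilevel preconditioners \cite{VU,EW15,ABDK,TEK} and domain decomposition \cite{Fo} all speed up the computation in practice. Linear convergence results such as \cite{BL} involve constants that depend on the solution and on the conditioning. Interior point methods depend logarithmically on $\eta$, but their quasi-linear versions \cite{DLY,GSZ} require a small treewidth or a small rank. A blur of a few pixels in dimension $d\ge2$ has neither. We know of no earlier worst-case bound $NL^{O(1)}$ for \eqref{eq:E} with Gaussian blurs of arbitrary width, even for a stationary blur and a positivity constraint.

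\paragraph{The contribution}
We prove three results.
\begin{itemize}
\item Suppose that the filters are localized, the multipliers vary slowly, and the local transfer function satisfies a log-Lipschitz condition above the level $\sqrt\eta$. Then a method with overlapping tiles finds an $\eta$-solution with $O(\log(1/\eta))$ products by $H$ and $H^*$ (Theorem \ref{thm:main}). The basis is the pixel basis or, under symmetry and normalization conditions on the blur, a Daubechies basis of sufficiently high order.
\item For Gaussian blurs with a Gevrey covariance field, the total cost is $NL^{O(1)}$, uniformly over widths above one pixel (Theorem \ref{thm:gauss}). This holds in the pixel basis and, for diagonal covariances, in Daubechies bases of order about $L^3$. No sparsity, separation or noise model is assumed.
\item In dimension $3$, the same cost for one fixed Daubechies basis would solve every sparse linear feasibility problem with $s$ constraints in about $s^{3/2}$ operations (Theorem \ref{thm:hard}). The same obstruction appears in the pixel basis if the transfer function may vanish or the multipliers may be rough.
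\end{itemize}
These are complexity statements in real arithmetic. The logarithmic exponents are large, and we make no claim about practical speed. Wavelets of fixed order in dimension $2$, as used in the experiments of \cite{EW20}, are covered by neither the positive nor the negative results.

Several ingredients are classical. The iteration is an additive Schwarz method, and its convergence under a stable decomposition is known \cite{BTW,Pa}. The approximate diagonalization of an operator by wave packets goes back to \cite{CF}, and symbol estimates relative to a weight to \cite{BF}. The decoupling of a convolution by ideal wavelets is used in \cite{VU}. Our reduction is related to the universality of three-way tables \cite{DO}. The new points are a decomposition whose stability constant does not depend on the conditioning, and a spectral gap created by the vanishing moments of the wavelet.

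\section{Preliminaries}

We write $\|\cdot\|$ for Euclidean and spectral norms. For a position $x$ and a frequency $\xi$, we let $|x|$ and $|\xi|$ be the $\ell^\infty$ distances to $n\Z^d$ and $2\pi\Z^d$. For scalars, $|\cdot|$ is the modulus. We set $\hat f(\xi)=\sum_xf(x)\ee^{-\ii\xi\cdot x}$ and $\widehat\Omega=(\frac{2\pi}n\Z/2\pi\Z)^d$. Inner products are linear in the first argument.

The letter $C$ denotes constants that may change from line to line, and $X\asymp Y$ means $X/C\le Y\le CX$. Arithmetic operations, comparisons, elementary functions and the scalar proximal maps of $t\varphi_\lambda$, $t>0$, have unit cost.

\subsection{Wavelet bases}

A Daubechies basis of order $M$ is generated by two given real filters of length $2M$. Their normalized transfer functions satisfy $|F_1(t)|=|F_0(t+\pi)|$, $|F_0|^2+|F_1|^2=1$ and
\begin{equation}\label{eq:daub}
|F_0(t)|^2=(1-s)^MP_M(s),\qquad s=\sin^2\frac t2,\qquad P_M(s)=\sum_{k<M}\binom{M-1+k}{k}s^k,
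\end{equation}
see \cite[Chapter 6]{Da}. Haar wavelets and Symmlets are included.

For $s\ge1/2$ we have $P_M(s)\le(2s)^{M-1}P_M(1/2)=(4s)^{M-1}$, so that $|F_0(t)|\le|\sin t|^M$. Hence, for $0<\theta\le1/2$,
\begin{equation}\label{eq:stop}
|F_0(t)|\le \ee^{-M\theta^2/2}\qquad\text{if }\ \tfrac\pi2+\theta\le|t|\le\tfrac{3\pi}2-\theta .
\end{equation}
For a depth $1\le j\le J$ and a type $\varepsilon\in\{0,1\}^d$, define $\psi_{j,\varepsilon}$ by
\begin{equation}\label{eq:psi}
\hat\psi_{j,\varepsilon}(\omega)=2^{jd/2}\prod_{r=1}^d\Big(F_{\varepsilon_r}(2^{j-1}\omega_r)\prod_{i=0}^{j-2}F_0(2^i\omega_r)\Big).
\end{equation}
This function is supported in $|x|\le2^{j+1}M$, and $j=1$ is the finest scale. The basis consists of $\psi_{J,0}$ and the translates $\psi_\lambda=\psi_{j,\varepsilon}(\cdot-x_\lambda)$ with $\varepsilon\ne0$ and $x_\lambda\in2^j\Z^d/n\Z^d$. For the pixel basis we set $M=1$ and $x_\lambda=\lambda$.

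\subsection{Wave packets}\label{sec:packets}

Fix an integer $\nu\ge1$ and a power of two $\ell\le n/16$, and set $K=4\ee\nu$. We use a cutoff of Ehrenpreis type \cite[Section 1.4]{Ho}. Let $\gamma$ be the convolution of the following uniform probability densities: one on $[-\frac12,\frac12]$, two on $[-\frac18,\frac18]$, and $\nu$ on $[-\frac1{4\nu},\frac1{4\nu}]$. This explicit spline vanishes outside $(-1,1)$, its integer translates sum to one, and
\begin{equation}\label{eq:window}
|\hat\gamma(t)|\le C(1+|t|)^{-3}\min(1,4\nu/|t|)^\nu .
\end{equation}
The last factor is at most $\ee^{-\nu}$ when $|t|\ge K$.

Let $g=\gamma^{\otimes d}$ and $\tilde g=\sum_{j\in\{-1,0,1\}^d}g(\cdot-j)$, so that $\tilde g=1$ on the support of $g$. For $p\in\ell\Z^d/n\Z^d$, define $g_p=g((\cdot-p)/\ell)$ and $\tilde g_p=\tilde g((\cdot-p)/\ell)$ on $\Omega$. For $P=(p,\xi)$ with $\xi\in(\frac{\pi}{2\ell}\Z/2\pi\Z)^d$, set
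\[
g_P(x)=(4\ell)^{-d/2}g_p(x)\ee^{\ii\xi\cdot x},\qquad \tilde g_P(x)=(4\ell)^{-d/2}\tilde g_p(x)\ee^{\ii\xi\cdot x}.
\]
Define $Vf[P]=\langle f,g_P\rangle$ and $Wc=\sum_Pc[P]\tilde g_P$. Fourier inversion and Parseval's identity on cubes of side $4\ell$ give
\begin{equation}\label{eq:frame}
WV=\Id,\qquad 2^{-d}\|f\|^2\le\|Vf\|^2\le\|f\|^2,\qquad\|W\|^2\le3^d .
\end{equation}

We call a quantity \emph{negligible} if its modulus is at most $CN^C\ee^{-\nu}$. By Poisson summation and \eqref{eq:window}, the values $\hat g_P(\omega)$ and $\hat{\tilde g}_P(\omega)$ are negligible when $|\omega-\xi|\ge K/\ell$. For the same reason,
\[
|\hat g_P(\omega)|\le C\ell^{d/2}\prod_r\big(1+\ell\dist(\omega_r-\xi_r,2\pi\Z)\big)^{-3},
\]
and therefore
\begin{equation}\label{eq:moment}
\frac1N\sum_{\omega\in\widehat\Omega}(1+\ell|\omega-\xi|)\,|\hat g_P(\omega)|\le C\ell^{-d/2}.
\end{equation}

\section{Main results}

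\subsection{Assumptions}

The local transfer function of \eqref{eq:pc} and its regularized modulus are
\[
a(y,\xi)=\sum_{k=1}^mv_k(y)\hat u_k(\xi),\qquad \mu(y,\xi)=\big(|a(y,\xi)|^2+\eta\big)^{1/2}.
\]

\begin{assumption}\label{ass}
There are $A\ge1$, $b\ge2$, $\beta\ge1/n$ and $\kappa\in[1/b,\pi]$ with the following properties.
\begin{enumerate}
\item[(i)] The filters are supported in $[-b,b]^d$. The multipliers are $n$-periodic trigonometric polynomials with frequencies in $[-\beta,\beta]^d$. Thus $a$ is defined on $\R^d\times\R^d$.
\item[(ii)] We have $|a|\le A$ everywhere, and $|a(y,\xi)|^2\le\eta$ when $|\xi|>\kappa$.
\item[(iii)] We have $\|\nabla_\xi a\|_1\le b\mu$ and $\|\nabla_ya\|_1\le\beta\mu$ everywhere.
\item[(iv)] If $\Psi$ is a wavelet basis, then $|a(y,0)|\ge1/A$ and $|a(y,\xi)|$ is even in each coordinate of $\xi$.
\end{enumerate}
\end{assumption}

One can always take $\kappa=\pi$. Smaller values give bounds that are uniform in the width of the blur. The essential condition is (iii). It allows $|a|$ to decay very quickly, so that $H^*H+\eta\Id$ may have a condition number of order $1/\eta$. A simple zero of $a(y,\cdot)$, on the other hand, forces $b$ to grow like $\eta^{-1/2}$.

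\subsection{The algorithm and its guarantees}

We minimize $E_\eta=q+\varphi$, where
\[
q(z)=\tfrac12\|H\Psi z-f_0\|^2+\tfrac\eta2\|z\|^2 .
\]
The constants $K_0,K_1,C_1,C_2$ below depend only on $d$ and $A$, and are fixed in Section \ref{sec:proof}. Take $\nu=\lceil K_0L\rceil$, and let $\ell$ be the power of two such that
\[
K_1bMK^{d/2}\le\ell<2K_1bMK^{d/2}.
\]

Let $j_0$ satisfy $b\le2^{j_0}<2b$. A wavelet index is \emph{fine} if its depth is at most $j_0$. In the pixel basis, all indexes are fine. We use one block of coefficients per tile,
\[
I_p=\{\lambda\text{ fine}:|x_\lambda-p|<\ell\},\qquad p\in\ell\Z^d/n\Z^d,
\]
and one block $I_{\mathrm c}$ containing the remaining indexes. For vectors $h$ supported in these blocks we set $\|h\|_{(\mathrm c)}=\|h\|$ and $\|h\|_{(p)}=\|\Psi h\|_*$, where
\begin{equation}\label{eq:star}
\|f\|_*^2=\eta\|f\|^2+\sum_{P=(p',\xi),\ |\xi|\le\kappa}|a(P)|^2\,|\langle f,g_P\rangle|^2 .
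\end{equation}
At a point $z$, the local model on block $I_i$ is
\[
Q_i(h)=\langle\nabla q(z),h\rangle+\tfrac12\|h\|_{(i)}^2+\varphi(z+h)-\varphi(z).
\]

\begin{algorithm}[h]
\caption{Deblurring with overlapping tiles}\label{alg}
\begin{algorithmic}
\State Set $z=0$
\For{$t=1,\dots,\lceil C_1C_2\log(1/\eta)\rceil$}
\State Compute $\nabla q(z)$ \Comment{one product by $H$, one by $H^*$}
\State For each $i$, find $h_i$ with $Q_i(h_i)\le\min Q_i+\frac{\eta\|f_0\|^2}{2C_2N}$ \Comment{Lemma \ref{lem:local}}
\State Set $z\gets z+C_1^{-1}\sum_ih_i$
\EndFor
\State \Return $\hat z=z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are $c_0,C_0>0$, depending only on $d$ and $A$, with the following property. Suppose that Assumption \ref{ass} holds and that
\begin{equation}\label{eq:slow}
b\beta M\le c_0L^{-d}.
\end{equation}
Let $\Psi$ be the pixel basis, or a Daubechies basis of order $M\ge C_0(b\kappa)^2L$. Then, for all $f_0$ and $\varphi$, Algorithm \ref{alg} returns a vector such that
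\begin{equation}\label{eq:goal}
E_\eta(\hat z)\le\min E_\eta+\eta\|f_0\|^2 .
\end{equation}
In particular, $\hat z$ is an $\eta$-solution. The algorithm uses $O(\log(1/\eta))$ products by $H$ and $H^*$, and its total cost is
\[
O\big((m+R^3)NL^2\big),\qquad R=(b\kappa ML^{d/2})^d .
\]
\end{theorem}

\begin{remark}[Locality of the solution]
Consider the pixel basis with exact local minimization. The value of the $t$-th iterate at a pixel depends only on the data within distance $O(\ell t)$. By \eqref{eq:contraction} and strong convexity, this iterate is within $\eta\|f_0\|$ of the minimizer of $E_\eta$ for some $t=O(\log(1/\eta))$. Up to this error, each pixel of the minimizer is therefore determined by the data within distance $O(bL^{d/2+1})$. For comparison, the general decay estimate for inverses of band matrices \cite{DMS} gives a length of order $b/\sqrt\eta$.
\end{remark}

\section{Gaussian deblurring and the order of the wavelet}\label{sec:gauss}

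\subsection{Spatially varying Gaussian blurs}

Let $\Sigma$ map $\R^d/\Z^d$ to symmetric matrices, with $\Sigma\succeq\Id$. We assume that it is Gevrey of order $2$, meaning that $\|\partial^\alpha\Sigma\|\le C^{|\alpha|+1}(\alpha!)^2$ for all multi-indexes $\alpha$. Analytic fields have this property.

For $\sigma\ge1$, let $S(\cdot,y)$ be the centered Gaussian density with covariance $\sigma^2\Sigma(y/n)$. The associated blur is
\[
Gf(x)=\sum_{y\in\Omega}\sum_{j\in\Z^d}S(x-y+nj,y)f(y).
\]

\begin{theorem}\label{thm:gauss}
There is $C$, depending only on $d$ and $\Sigma$, with the following property. Suppose that $\Psi$ is the pixel basis, or that $\Sigma$ is diagonal and $\Psi$ is a Daubechies basis of order $M\ge CL^3$. For all $\sigma\ge1$, $f_0$ and $\varphi$, an $\eta$-solution of \eqref{eq:E} with the operator $G$ can be computed deterministically in $CN(ML)^{C}$ operations.
\end{theorem}

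\subsection{Hard instances}

We now examine what happens when the main hypotheses of Theorem \ref{thm:main} are removed.

\begin{definition}[Sparse linear feasibility]
An instance of $\mathrm{LP}(s,\delta)$, with $0<\delta<1$, consists of a $0/1$ matrix $T$ and vectors $l\le u$ in $[-3,3]^s$. The matrix has $s$ rows, and between one and three ones in each row and column. It is promised that some $x$ with $\|x\|_\infty\le1$ satisfies $l\le Tx\le u$. The task is to find a real vector that violates none of the inequalities $l\le Tx\le u$ by more than $\delta$.
\end{definition}

The constraints $x+x'=0$ and $x+x'+x''=0$ express negation, copying and addition. Sparse linear programs with polynomially bounded integer data and polynomially bounded solutions can thus be put in this form; see \cite{DKZ} for reductions of this kind. To our knowledge, no algorithm solves $\mathrm{LP}(s,\delta)$ in $s^{2-c}\operatorname{polylog}(s/\delta)$ operations with $c>0$, even when $l=u$. We refer to \cite{CLS} for linear programs and to \cite{Ke} for linear systems.

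\begin{theorem}\label{thm:hard}
Let $d=3$. In each setting below, $\mathrm{LP}(s,\delta)$ reduces to the computation of one $\eta$-solution of \eqref{eq:E}, where $\varphi$ is a weighted $\ell^1$ penalty with nonnegative weights,
\[
N=O(s^{3/2})\qquad\text{and}\qquad\log(1/\eta)=O\big(M\log N+\log(1/\delta)\big).
\]
The reduction costs $O(N(M+\log N))$ operations.
\begin{enumerate}
\item[(a)] $\Psi$ is a Daubechies basis of any prescribed order $M$, and $H$ is a stationary isotropic Gaussian blur with $\sigma^2=O(\log(1/\eta))$.
\item[(b)] $\Psi$ is the pixel basis, and $H$ is the $2\times2\times2$ uniform blur.
\item[(c)] $\Psi$ is the pixel basis, and $H$ is a product-convolution operator of order $8$. Its impulse responses are probability vectors on $\{0,1\}^3$, and $|a(y,\xi)|\ge1/27$ for all $y\in\Omega$ and all $\xi$.
\end{enumerate}
Consequently, for fixed $M$ and $c\ge1$, an algorithm of cost $N^cL^{O(1)}$ for any one of these settings solves $\mathrm{LP}(s,\delta)$ in $s^{3c/2}\operatorname{polylog}(s/\delta)$ operations. This is subquadratic when $c<4/3$.
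\end{theorem}

The blur in (a) is easy in the pixel basis and in Daubechies bases of order about $L^3$, by Theorem \ref{thm:gauss}. The difficulty in (a) thus comes from the choice of the wavelet.

\section{Proof of the main result}\label{sec:proof}

Set $\|f\|_H^2=\|Hf\|^2+\eta\|f\|^2$. The proof has three parts:
\begin{itemize}
\item the norm $\|f\|_H$ is equivalent to the weighted norm $\|\mu Vf\|$ of the wave packet coefficients;
\item cutting the coefficients $\Psi^*f$ into tiles only couples packets of comparable weight, and is therefore stable in this norm;
\item each local problem has a dual of small dimension.
\end{itemize}

Except in operation counts, the constants $C$ depend only on $d$ and $A$, and not on $K_0$ or $K_1$. We take $K_1\ge4$ large, and $K_0$ so large that each of the finitely many negligible bounds below is a small multiple of $\eta$. We then choose $c_0$ so that \eqref{eq:slow} implies $\beta\ell\le K_1^{-1}K^{-d/2}$. Since $d\ge2$ and $\beta\ge1/n$, this gives
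\begin{equation}\label{eq:scales}
\delta_0:=\beta\ell+\frac b\ell\le\frac2{K_1K^{d/2}},\qquad\frac{bK}\ell\le1,\qquad4bM\le\ell\le\frac n{16}.
\end{equation}

Write $\rho=\beta|y-y'|+b|\xi-\xi'|$. Integrating Assumption \ref{ass}(iii) along a segment gives
\begin{equation}\label{eq:lip}
\mu(y',\xi')\le\ee^\rho\mu(y,\xi),\qquad|a(y',\xi')-a(y,\xi)|\le(\ee^\rho-1)\mu(y,\xi).
\end{equation}

\subsection{Structure of $H$}

\begin{lemma}\label{lem:norm}
We have $\|f\|_H\asymp\|\mu Vf\|\asymp\|f\|_*$.
\end{lemma}

\begin{proof}
The second equivalence follows from \eqref{eq:frame} and Assumption \ref{ass}(ii). For the first one, fix $P=(p,\xi)$ and set $e_P=H^*g_P-\overline{a(P)}g_P$. This function is supported in $|y-p|\le2\ell$, and
\begin{equation}\label{eq:res}
e_P(y)=\frac1N\sum_{\omega\in\widehat\Omega}\overline{\big(a(y,\omega)-a(P)\big)}\,\hat g_P(\omega)\ee^{\ii\omega\cdot y}.
\end{equation}
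The terms with $|\omega-\xi|\ge K/\ell$ are negligible. For the other terms and for $|y-p|\le2\ell$, \eqref{eq:scales} and \eqref{eq:lip} give
\[
|a(y,\omega)-a(P)|\le C\delta_0(1+\ell|\omega-\xi|)\mu(P).
\]
Using \eqref{eq:moment} and the size of the support, we obtain
\begin{equation}\label{eq:resnorm}
\|e_P\|\le C\delta_0\mu(P)+\text{negligible}.
\end{equation}

Write $P'\sim P$ if $|p'-p|\le4\ell$ and $|\xi'-\xi|\le3K/\ell$. Each packet has at most $CK^d$ such neighbors, and $\mu(P')\asymp\mu(P)$ for all of them. The term of index $\omega$ in \eqref{eq:res} has its spectrum within distance $\beta\le K/\ell$ of $\omega$. Hence $\langle\tilde g_{P'},e_P\rangle$ is negligible unless $P'\sim P$.

Expand $f=\sum_{P'}Vf[P']\tilde g_{P'}$. The Cauchy--Schwarz inequality, the bound $\|W^*e_P\|\le C\|e_P\|$ and \eqref{eq:resnorm} yield
\[
|\langle f,e_P\rangle|^2\le C\delta_0^2\sum_{P'\sim P}\mu(P')^2|Vf[P']|^2+\text{negligible}\cdot\|f\|^2 .
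\]
Now $\langle f,e_P\rangle=VHf[P]-a(P)Vf[P]$. We sum over $P$ and use $\delta_0^2K^d\le4/K_1^2$ and $\|\mu Vf\|^2\ge2^{-d}\eta\|f\|^2$. For $K_0$ and $K_1$ large, this gives
\[
\|VHf-aVf\|\le\tfrac12\|\mu Vf\|.
\]
The pair $(aVf,\sqrt\eta\,Vf)$ has norm $\|\mu Vf\|$. The norm of $(VHf,\sqrt\eta\,Vf)$ therefore lies between $\frac12\|\mu Vf\|$ and $\frac32\|\mu Vf\|$. By \eqref{eq:frame}, it is also equivalent to $\|f\|_H$.
\end{proof}

\subsection{Structure of the cutoffs}

Set $\chi_p[\lambda]=g_p(x_\lambda)$ for fine $\lambda$, and $\chi_p[\lambda]=0$ otherwise. Let $\chi_{\mathrm c}$ be the indicator of $I_{\mathrm c}$. The vectors $\chi_i$ are nonnegative, are supported in $I_i$, and sum to one. Define
\[
T_i=\Psi\operatorname{diag}(\chi_i)\Psi^* .
\]
In a wavelet basis these operators create aliasing. The next lemma shows that it is harmless when the order is high.

\begin{lemma}\label{lem:alias}
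For every tile $o$, the entry $\langle T_o\tilde g_P,g_{P'}\rangle$ is negligible unless $\mu(P)\asymp\mu(P')$. The norm $\|T_{\mathrm c}\tilde g_P\|$ is negligible unless $\mu(P)\ge1/C$.
\end{lemma}

\begin{proof}
A fine basis function is supported within distance $4bM\le\ell$ of $x_\lambda$. The entry thus vanishes unless $|p-p'|\le7\ell$. Let $w_\omega(x)=\ee^{\ii\omega\cdot x}$, and take $\omega,\omega'\in\widehat\Omega$ with coordinates in $[-\pi,\pi]$. We claim that
\begin{equation}\label{eq:claim}
\langle T_ow_\omega,w_{\omega'}\rangle\ \text{ is negligible unless }\ \mu(y,\omega)\asymp\mu(y,\omega')\text{ for all }y.
\end{equation}
The first assertion follows from this claim, the frequency localization of the packets and \eqref{eq:lip}.

In the pixel basis, $T_o$ is the multiplication by $g_o$. The quantity in \eqref{eq:claim} is then negligible unless $|\omega-\omega'|\le K/\ell\le1/b$, which proves the claim.

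In a wavelet basis, we have
\[
\langle T_ow_\omega,w_{\omega'}\rangle=\sum_{j\le j_0}\sum_{\varepsilon\ne0}\overline{\hat\psi_{j,\varepsilon}(\omega)}\,\hat\psi_{j,\varepsilon}(\omega')\sum_{x\in2^j\Z^d/n\Z^d}g_o(x)\ee^{\ii(\omega-\omega')\cdot x}.
\]
Fix $(j,\varepsilon)$ and a coordinate $r$, and put $s=2^{j-1}\omega_r$ and $s'=2^{j-1}\omega'_r$. By Poisson summation, the inner sum is negligible unless
\begin{equation}\label{eq:alias}
\dist(s-s',\pi\Z)\le2^{j-1}K/\ell .
\end{equation}

Set $\theta=1/(2b\kappa)\le1/2$, and choose $C_0$ so that $M\theta^2/2\ge\nu$. Note that $\pi+2\theta<3\pi/2-\theta$. By \eqref{eq:stop}, if $|2^i\omega_r|\le\pi+2\theta$, then either $|F_0(2^i\omega_r)|\le\ee^{-\nu}$ or $|2^{i+1}\omega_r|\le\pi+2\theta$. Induction in \eqref{eq:psi} shows that $\hat\psi_{j,\varepsilon}(\omega)$ is negligible unless
\begin{equation}\label{eq:band}
|s|\le\tfrac\pi2+\theta\quad(\varepsilon_r=0),\qquad\qquad\tfrac\pi2-\theta\le|s|\le\pi+2\theta\quad(\varepsilon_r=1).
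\end{equation}
The same holds for $s'$.

In the first range, $|s|$ is within $4\theta$ of $\dist(s,\pi\Z)$. In the second, it is within $4\theta$ of $\pi-\dist(s,\pi\Z)$. The function $\dist(\cdot,\pi\Z)$ is $\pi$-periodic and $1$-Lipschitz. So \eqref{eq:alias} and \eqref{eq:band} imply
\[
\big||\omega_r|-|\omega_r'|\big|\le8\theta\,2^{1-j}+K/\ell\qquad\text{for every }r.
\]
If $2^{1-j}\le\kappa$, the right side is at most $5/b$. The evenness of $|a|$ and \eqref{eq:lip} then give $\mu(y,\omega)\asymp\mu(y,\omega')$. If $2^{1-j}>\kappa$, we apply \eqref{eq:band} to a coordinate with $\varepsilon_r=1$ and get $|\omega|,|\omega'|>\kappa$. Both values of $\mu$ then lie in $[\sqrt\eta,\sqrt{2\eta}]$. This proves \eqref{eq:claim}.

Finally, $T_{\mathrm c}$ is zero in the pixel basis. In a wavelet basis it is the orthogonal projector onto the translates of $\psi_{j_0,0}$ by $2^{j_0}\Z^d$. By \eqref{eq:band} with $\varepsilon=0$, $\|T_{\mathrm c}w_\omega\|$ is negligible unless $|\omega|\le5/b$. Thus $\|T_{\mathrm c}\tilde g_P\|$ is negligible unless $|\xi|\le6/b$. In that case $\mu(P)\ge\ee^{-6}/A$, by Assumption \ref{ass}(iv) and \eqref{eq:lip}.
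\end{proof}

\begin{lemma}[Stable decomposition]\label{lem:stable}
There are $C_1\ge2^d$ and $C_2\ge1$, depending only on $d$ and $A$, such that for all $h_i$ supported in $I_i$ and all $h\in\R^N$,
\[
\Big\|\Psi\sum_ih_i\Big\|_H^2\le C_1\sum_i\|h_i\|_{(i)}^2,\qquad\qquad\sum_i\|\chi_i\odot h\|_{(i)}^2\le C_2\|\Psi h\|_H^2 .
\]
\end{lemma}

\begin{proof}
The functions $\Psi h_p$ and $H\Psi h_p$ are supported within distance $3\ell$ of $p$, and these sets have bounded overlap. Lemma \ref{lem:norm} gives $\|\Psi h_p\|_H\le C\|h_p\|_{(p)}$. Since $\mu\le2A$, it also gives $\|\Psi h_{\mathrm c}\|_H\le C\|h_{\mathrm c}\|$. The first inequality follows.

For the second one, put $f=\Psi h$ and $c=Vf$. Let $\Pi_s$, $s\ge0$, be the coordinate projector onto the packets with $A2^{-s}<\mu(P)\le A2^{1-s}$. Since $\sum_o\chi_o^2\le1$, the map $c'\mapsto(VT_oWc')_o$ has norm at most $C$. By Lemma \ref{lem:alias}, the entries of $\Pi_sVT_oW\Pi_t$ are negligible when $|s-t|>C$. Therefore
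\[
\sum_o\|\Pi_sVT_of\|^2\le C\sum_{|t-s|\le C}\|\Pi_tc\|^2+\text{negligible}\cdot\|f\|^2 .
\]
We multiply by $A^24^{1-s}$ and sum over $s$. The negligible term is absorbed by $\|\mu c\|^2\ge2^{-d}\eta\|f\|^2$, and we obtain
\[
\sum_o\|\mu VT_of\|^2\le C\|\mu c\|^2 .
\]
The second assertion of Lemma \ref{lem:alias} gives
\[
\|\chi_{\mathrm c}\odot h\|=\|T_{\mathrm c}Wc\|\le C\|\mathbf 1_{\{\mu\ge1/C\}}c\|+\text{negligible}\cdot\|f\|\le C\|\mu c\| .
\]
Lemma \ref{lem:norm} concludes the proof.
\end{proof}

\subsection{The local problems}

The passage to a dual of small dimension is standard for metrics of the form identity plus low rank, see \cite{BFO}. We solve the dual by the ellipsoid method, in the following form \cite[Theorem 2.4]{Bu}. Let a convex function have oscillation at most $\Gamma_0$ on a Euclidean ball of $\R^R$. It can be minimized on this ball up to $\epsilon\Gamma_0$ in $O(R^2\log(2/\epsilon))$ steps. Each step uses $O(R^2)$ operations and at most one evaluation of the function and its gradient.

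\begin{lemma}\label{lem:local}
Let $B\in\R^{R\times n'}$ and $Q(h)=\frac12\|Bh\|^2+\frac\eta2\|h\|^2+\phi(h)$. Assume that $\phi$ is convex, lower semicontinuous and separable, that its scalar proximal maps and their values cost $O(1)$ operations, and that $\phi(0)=0$. Given $\Delta\ge-\min Q$ and $0<\epsilon<1$, one can find $h$ with $Q(h)\le\min Q+\epsilon\Delta$ in
\[
O\Big(R^3(n'+R)\log\frac{2+\|B\|}{\epsilon\eta}\Big)\quad\text{operations.}
\]
\end{lemma}

Here and in the cost model, a call to a proximal map returns the proximal point and the value of the function at that point.

\begin{proof}
For $\zeta\in\R^R$, set
\[
D(\zeta)=\tfrac12\|\zeta\|^2-\min_h\Big(\langle\zeta,Bh\rangle+\tfrac\eta2\|h\|^2+\phi(h)\Big),
\]
and let $h(\zeta)$ be the inner minimizer. Both are computed in $O(Rn')$ operations. The function $D$ is strongly convex. Its gradient $\zeta-Bh(\zeta)$ is Lipschitz with constant $\Lambda=1+\|B\|^2/\eta$.

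Since $\frac12\|Bh\|^2\ge\langle\zeta,Bh\rangle-\frac12\|\zeta\|^2$, we have $\min Q\ge-D(\zeta)$. Hence
\[
Q(h(\zeta))-\min Q\le Q(h(\zeta))+D(\zeta)=\tfrac12\|\nabla D(\zeta)\|^2\le\Lambda\big(D(\zeta)-\min D\big).
\]
In particular, the minimizers of $D$ and $Q$ satisfy $\zeta^*=Bh^*$. Since $Q-\frac12\|B\cdot\|^2$ is convex, we get $\frac12\|\zeta^*\|^2\le Q(0)-Q(h^*)\le\Delta$. The ball of radius $\sqrt{2\Delta}$ thus contains $\zeta^*$, and the oscillation of $D$ on it is at most $4\Lambda\Delta$. It remains to run the ellipsoid method with relative precision $\epsilon/(4\Lambda^2)$.
\end{proof}

\subsection{Convergence and total cost}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The convergence argument is that of \cite{BTW,Pa}, which we include in order to track the local errors. Let $z^*$ minimize $E_\eta$, and write $\mathcal G(z)=E_\eta(z)-E_\eta(z^*)$.

Each index belongs to at most $2^d\le C_1$ blocks. The convexity of the $\varphi_\lambda$ and the first inequality of Lemma \ref{lem:stable} give, for any corrections $h_i$,
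\begin{equation}\label{eq:descent}
E_\eta\Big(z+C_1^{-1}\sum_ih_i\Big)\le E_\eta(z)+C_1^{-1}\sum_iQ_i(h_i).
\end{equation}
Now put $h=z^*-z$ and evaluate $Q_i$ at $C_2^{-1}\chi_i\odot h$. Convexity, the identity $\sum_i\chi_i=1$ and the second inequality of Lemma \ref{lem:stable} give
\[
\sum_i\min Q_i\le\frac1{C_2}\Big(\langle\nabla q(z),h\rangle+\tfrac12\|\Psi h\|_H^2+\varphi(z^*)-\varphi(z)\Big)=-\frac{\mathcal G(z)}{C_2}.
\]
There are at most $N$ blocks, so the next iterate $z^+$ satisfies
\begin{equation}\label{eq:contraction}
\mathcal G(z^+)\le\Big(1-\frac1{C_1C_2}\Big)\mathcal G(z)+\frac{\eta\|f_0\|^2}{2C_1C_2}.
\end{equation}
The last term is absent if the local problems are solved exactly. Since $\mathcal G(0)\le\frac12\|f_0\|^2$, this proves \eqref{eq:goal}. It also shows that $\mathcal G\le\|f_0\|^2$ at every iterate.

We turn to the cost. The values $a(P)$ are obtained from one impulse response and one FFT of size $(4\ell)^d$ per tile, in $O(mN+N\log N)$ operations. Each gradient costs $O(mN\log N+MN)$. The problem on $I_{\mathrm c}$ is separable and is solved exactly in $O(N)$ operations.

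A block $I_p$ has $O(\ell^d)$ indexes. Only the packets with $|p'-p|\le3\ell$ and $|\xi|\le\kappa$ contribute to \eqref{eq:star} on this block. Separating real and imaginary parts, we get
\[
\|h\|_{(p)}^2=\eta\|h\|^2+\|B_ph\|^2,
\]
where $\|B_p\|\le A$ and $B_p$ has $O((\ell\kappa)^d)=O(R)$ rows. Each row is computed once, by a local wavelet transform of cost $O(M\ell^d)$.

Applying \eqref{eq:descent} with a single nonzero correction gives $-\min Q_p\le C_1\|f_0\|^2$. We can thus use Lemma \ref{lem:local} with $\Delta=C_1\|f_0\|^2$ and $\epsilon=\eta/(2C_1C_2N)$. As $R=O(\ell^d)$, each local problem costs $O(R^3\ell^dL)$. There are $N/\ell^d$ tiles and $O(L)$ iterations, and $M\le R$. The stated bound follows.
\end{proof}

\section{Proofs of the results of Section \ref{sec:gauss}}

\subsection{Gaussian blurs}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
In this proof the constants depend on $d$ and $\Sigma$. By Poisson summation, $\widehat{Gf}(\omega)=\sum_ya_G(y,\omega)f(y)\ee^{-\ii\omega\cdot y}$, where
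\[
a_G(y,\xi)=\sum_{j\in\Z^d}\ee^{-\phi_j},\qquad\phi_j=\tfrac{\sigma^2}2(\xi+2\pi j)^T\Sigma(y/n)(\xi+2\pi j).
\]
We have $\|\nabla_\xi\phi_j\|_1\le C\sigma\sqrt{\phi_j}$, $\|\nabla_y\phi_j\|_1\le C\phi_j/n$ and $\sum_j\ee^{-\phi_j/4}\le C$. If $\phi_j>2L$, then $(1+\phi_j)\ee^{-\phi_j}\le C\eta\,\ee^{-\phi_j/4}$. Splitting the sum at $\phi_j=2L$ gives
\begin{equation}\label{eq:gaussder}
\|\nabla_\xi a_G\|_1\le C\sigma\sqrt L\,(a_G+\eta),\qquad\|\nabla_ya_G\|_1\le\frac{CL}n(a_G+\eta).
\end{equation}
Moreover, $a_G(y,0)\ge1$ and $0<a_G\le C\ee^{-\sigma^2|\xi|^2/4}$.

Let $\eta'=c\eta^2/N$ with $c$ small. For a large constant $C_3$, set
\[
b=C_3\sigma\sqrt L,\qquad D=\lceil C_3L^2\rceil,\qquad\beta=\frac{2\pi D}n,\qquad\kappa=\min\Big(\pi,\frac{C_3\sqrt L}\sigma\Big).
\]
We construct an operator $H$ whose transfer function satisfies $|a-a_G|\le\eta'$, and for which \eqref{eq:goal} is reached at the stated cost.

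\emph{Case 1: \eqref{eq:slow} holds.} Then $\sigma\le b\le n$. We truncate $S(\cdot,y)$ to $[-b,b]^d$ and interpolate it in $y$ by trigonometric polynomials, at $m=(2D+1)^d$ equispaced nodes. This gives an expansion \eqref{eq:pc} satisfying Assumption \ref{ass}(i), built in $NL^{O(1)}$ operations.

Measure the errors on $a$, $\nabla_\xi a$ and $n\nabla_ya$ in the supremum norm. The Gaussian tails bound the truncation error by $C\sigma\ee^{-b^2/(C\sigma^2)}$. As a function of the matrix $\Sigma$, the Gaussian density is holomorphic and bounded on a fixed complex neighborhood of the range of $\Sigma$, uniformly in $x$ and $\sigma$. By composition, $t\mapsto S(x,nt)$ is Gevrey of order $2$ with uniform constants. Its Fourier coefficient of index $j$ is therefore at most $C\ee^{-\sqrt{\|j\|}/C}$. The interpolation error is thus at most $Cb^{d+1}\ee^{-\sqrt D/C}$. For $C_3$ large, the total error is at most $\eta'$.

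Together with \eqref{eq:gaussder}, this proves Assumption \ref{ass}(ii) and (iii), with $A\le C$. If $\Sigma$ is diagonal, the filters are even in each coordinate and (iv) holds too. Since $1\le b\kappa\le C_3^2L$, Theorem \ref{thm:main} applies in the pixel basis and for $M\ge CL^3$.

\emph{Case 2: \eqref{eq:slow} fails.} Then $n\sqrt L/\sigma\le CML^{d+3}$. We define $a$ by keeping only the terms of $a_G$ with $\|\xi+2\pi j\|_\infty\le C_3\sqrt L/\sigma$. For $C_3$ large, $|a-a_G|\le\eta'$. The function $a$ is real and even in $\xi$, so it defines a real operator $H$.

For each pixel, at most $C(ML^{d+3})^d$ terms remain over all $\xi\in\widehat\Omega$. Hence $\|H\Psi z\|=\|Bz\|$ for a real matrix $B$ with $(ML)^{O(1)}$ rows, each computed by one wavelet transform. Lemma \ref{lem:local}, applied to $E_\eta-E_\eta(0)$ with $\Delta=\|f_0\|^2$, gives \eqref{eq:goal} in $N(ML)^{O(1)}$ operations.

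\emph{Conclusion.} Comparing Frobenius norms gives $\|G-H\|\le\sqrt N\eta'$ and $\|G\|,\|H\|\le C\sqrt N$. The energies \eqref{eq:E} of $G$ and $H$ thus differ by at most $CN\eta'(\|z\|^2+\|f_0\|^2)$ at any $z$. By \eqref{eq:goal}, $\|\hat z\|^2\le2\|f_0\|^2/\eta$. For $c$ small, $\hat z$ is therefore a $2\eta$-solution for $G$. It remains to replace $\eta$ by $\eta/2$.
\end{proof}

\subsection{The reduction from linear feasibility}

In this subsection, $q$ denotes a power of two and $\Gamma=(\Z/q\Z)^3$. Let $\mathcal N$ be the space of arrays
\[
h[i,j,k]=X[i,j]+Y[j,k]+Z[i,k].
\]
Equivalently, $\mathcal N$ consists of the arrays whose spectrum lies in the three coordinate planes. We first encode a linear program in $\mathcal N$, and then realize $\mathcal N$ as an approximate null space of the blur.

\begin{lemma}\label{lem:encode}
Given an instance of $\mathrm{LP}(s,\delta)$, put $\Phi_0=\|u-l\|_1$. In $O(s^{3/2})$ operations, one can construct $q\asymp\sqrt s$, weights $w\in[0,2s]^\Gamma$ and targets $\tau\in[-3,3]^\Gamma$ such that $\Phi(h)=\sum_{\lambda\in\Gamma}w[\lambda]\,|h[\lambda]-\tau[\lambda]|$ has the following properties.
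\begin{enumerate}
\item[(i)] Some $h^*\in\mathcal N$ satisfies $\|h^*\|_\infty\le C$ and $\Phi(h^*)=\Phi_0$.
\item[(ii)] For every $h\in\mathcal N$, a prescribed list of entries of $h$ forms a vector $x$ that violates no constraint by more than $\Phi(h)-\Phi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad each constraint with new dummy variables so that it involves exactly three variables. There are then at most $3s$ variables, and each shares a constraint with at most six others. Color them greedily with seven colors, so that the variables of any constraint have distinct colors.

Let $k_0=\lceil\sqrt{3s}\rceil$, and let $q$ be the power of two in $(36k_0,72k_0]$. Place the variables of color $c$ in distinct cells of the $c$-th diagonal $k_0\times k_0$ block of the square $(\Z/q\Z)^2$. In the slice $k=0$, all targets are $0$. The cells of the original variables have weight $0$, and all other cells have weight $2s$.

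Suppose that the variables of a constraint occupy $(i_1,j_1)$, $(i_2,j_2)$ and $(i_3,j_3)$. Its \emph{hexagon} consists of these three cells, with sign $+$, and of
\[
(i_1,j_2),\qquad(i_2,j_3),\qquad(i_3,j_1),
\]
with sign $-$. The negative cells lie outside the diagonal blocks. We make two copies of each hexagon, labeled by the lower and the upper bound of the constraint.

A hexagon uses six lines of the square, namely three rows and three columns. Each line is used by at most $6k_0$ hexagons. We can thus assign the hexagons greedily to the slices $1,\dots,36k_0$, so that hexagons in the same slice share no line. In its slice, a hexagon receives weight $1$ on its six cells. One positive cell has the label as its target, and the other five have target $0$. All remaining weights and targets are $0$.

Let $h\in\mathcal N$, and read $x$ from the cells of the original variables in slice $0$. For fixed $k$, the difference $h[i,j,k]-h[i,j,0]$ is a function of $i$ plus a function of $j$. The signed sum of $h$ over a hexagon is therefore the same in all slices. It follows that the cost of a hexagon of constraint $r$ is at least
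\[
\big|(Tx)[r]-\text{label}\big|-\sum|h[i,j,0]|,
\]
where the sum runs over its cells that carry no original variable. There are $2s$ hexagons, so the cost of slice $0$ compensates all these sums. Hence
\[
\Phi(h)\ge\|Tx-l\|_1+\|Tx-u\|_1=\Phi_0+2\sum_r\dist\big((Tx)[r],[\,l[r],u[r]\,]\big),
\]
which proves (ii).

For (i), fill slice $0$ with a feasible $x$ such that $\|x\|_\infty\le1$, and with zeros elsewhere. Every other slice is obtained from it by adding an arbitrary offset to each line. The five cells of a hexagon other than the labeled one form a path through its six lines. Bounded offsets can thus be chosen successively to make these five entries vanish. The sixth entry then equals $(Tx)[r]$, and the total cost is $\Phi_0$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $0<\rho\le1/2$. In each setting of Theorem \ref{thm:hard}, one can choose $n\in\{q,2q\}$, an operator $H$ with $\|H\|\le3$, and a submatrix $\Theta_\Gamma$ of $H\Psi$ formed by columns indexed by $\Gamma$, up to signs, such that
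\[
\|\Theta_\Gamma h\|\ge\gamma_1\dist(h,\mathcal N)\quad\text{for all }h,\qquad\quad\|\Theta_\Gamma h\|\le\rho\gamma_1\|h\|\quad\text{for }h\in\mathcal N .
\]
Here $0<\gamma_1\le1$ and $\log(1/\gamma_1)=O(M\log n+\log(1/\rho))$. In setting (a), $\sigma^2=O(\log(1/\gamma_1))$.
\end{lemma}

\begin{proof}
(a) Take $n=2q$, and select the finest sub-band of type $(1,1,1)$. The transfer function of the blur is $\prod_r\alpha(\omega_r)$, where $\alpha(t)=\sum_{j\in\Z}\ee^{-\sigma^2(t+2\pi j)^2/2}$. For $\sigma\ge1$ we have $\alpha\le1.1$ and $\alpha(\pi)\le3\ee^{-\pi^2\sigma^2/2}$. Parseval's identity and \eqref{eq:psi} give
\[
\|\Theta_\Gamma h\|^2=q^{-3}\sum_{\omega\in\widehat\Omega\cap(-\pi/2,\pi/2]^3}|\hat h(2\omega)|^2\prod_{r=1}^3\varpi(\omega_r),
\]
where
\[
\varpi(t)=|F_1(t)|^2\alpha(t)^2+|F_1(t+\pi)|^2\alpha(t+\pi)^2\le1.21 .
\]
Since $F_1(0)=0$, we have $\varpi(0)\le9\ee^{-\pi^2\sigma^2}$. For $2\pi/n\le|t|\le\pi/2$, \eqref{eq:daub} gives $|F_1(t)|^2\ge\sin^{2M}(t/2)\ge n^{-2M}$, and thus $\varpi(t)\ge n^{-2M}\ee^{-\pi^2\sigma^2/4}$.

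The singular values of $\Theta_\Gamma$ are therefore at most $4\ee^{-\pi^2\sigma^2/2}$ on $\mathcal N$. On $\mathcal N^\perp$ they are at least
\[
\gamma_1=n^{-3M}\ee^{-3\pi^2\sigma^2/8}.
\]
The ratio of these bounds is $4n^{3M}\ee^{-\pi^2\sigma^2/8}$. We choose $\sigma$ to make it equal to $\rho$, which implies $\sigma\ge1$.

(b) Take $n=q$, and multiply the column $(i,j,k)$ by $(-1)^{i+j+k}$. The singular value attached to the frequency $\omega$ becomes $\prod_r|\sin(\omega_r/2)|$. It vanishes on the coordinate planes and is at least $\gamma_1=n^{-3}$ elsewhere.

(c) Multiply the output of the blur in (b) by $\prod_r\big(1+(-1)^{x_r}/3\big)$. The null space is unchanged, and $\gamma_1=(2/(3n))^3$ is suitable. The impulse response at $y$ depends only on the parities of its coordinates, so the order is $8$. It is a tensor product of vectors $(\frac23,\frac13)$ and $(\frac13,\frac23)$, whose Fourier transforms have modulus at least $1/3$.
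\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Apply Lemmas \ref{lem:encode} and \ref{lem:gap} with $\rho=c\delta^2N^{-6}$, where $c$ is small. Sign changes of the unknowns do not affect a weighted $\ell^1$ penalty. Set
\[
t=\rho\gamma_1^2,\qquad\eta=\rho^2\gamma_1^2,\qquad f_0=-\Theta_\Gamma\tau .
\]
Use the weights $tw$ on $\Gamma$ and the weight $1$ on the other coefficients, if there are any. Write $z=(h-\tau,z')$, and let $\Theta'$ collect the remaining columns of $H\Psi$. Then
\[
E(z)=\tfrac12\|\Theta_\Gamma h+\Theta'z'\|^2+t\Phi(h)+\|z'\|_1 .
\]

Let $z$ be an $\eta$-solution. Comparing it with $(h^*-\tau,0)$ gives
\[
E(z)\le t\Phi_0+CN\eta=t(\Phi_0+CN\rho)\le CNt .
\]
Hence $\Phi(h)\le\Phi_0+CN\rho$, and
\[
\|\Theta_\Gamma h\|\le\sqrt{2E(z)}+3\|z'\|_1\le CN\sqrt t .
\]
By Lemma \ref{lem:gap}, the orthogonal projection $\bar h$ of $h$ onto $\mathcal N$ satisfies $\|h-\bar h\|\le CN\sqrt\rho$. The function $\Phi$ is $2s\sqrt N$-Lipschitz, so
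\[
\Phi(\bar h)\le\Phi_0+CN^3\sqrt\rho\le\Phi_0+\delta .
\]
Lemma \ref{lem:encode}(ii) now yields a solution of $\mathrm{LP}(s,\delta)$.

The data $f_0$ and the projection $\bar h$ are computed with one wavelet transform and a few FFTs. An error of norm $\sqrt\eta$ on $f_0$ changes only the constants above. In setting (a), it is thus enough to keep the terms $|j|\le1$ of the series $\alpha$ on $[-\pi,\pi]$ when computing $f_0$. The total cost is $O(N(M+\log N))$.
\end{proof}

\end{document}
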